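# Worst-Case Age of Virtual-Queue Based Scheduling under General Interference Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Age of information (AoI) measures how stale the latest update at a destination is. The virtual-queue based policy of Talak, Kadota, Karaman and Modiano is peak age optimal up to an additive term, and its average age is near optimal in their simulations. We determine how far these findings extend, for all values $V\ge1$ of the policy's parameter. On $N$ links with unit weights and a common channel success probability, we prove that its average age is within a factor $O(N\log N)$ of optimal. This order is tight. We construct a network with error-free channels and general interference constraints on which the policy, with one initial tie broken in a fixed order, loses a factor $\Omega(N\log N)$ for all $V\ge1$ simultaneously. With unequal weights, one unreliable channel and large $V$, the loss is unbounded already on two links. For peak age, we reduce the additive gap to $1/(2V)$ per unit weight. Under the same tie-breaking, the order $1/V$ is best possible once $N$ exceeds a constant multiple of $V$.

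## I. Introduction

Age of information (AoI) is the time for which the newest update held by a destination has been in existence [1]. It is usually summarized by its time average or by the average of its peaks. When sources always have fresh updates, peak age depends only on how often a link delivers. Average age also depends on how evenly the deliveries are spaced.

Under general interference constraints, a stationary randomized policy minimizes peak age and is within a factor 2 of the optimal average age [2]. Talak, Kadota, Karaman and Modiano [3] gave two policies that avoid computing this randomization; see [4] for observed channels. One uses link ages as weights, and is within a factor 4 of optimal for both metrics. Guarantees for such age-based max-weight rules are known in several other settings [5]–[7]. The other policy, $\pi_Q$, uses virtual queues and a parameter $V$. Its peak age exceeds the optimum by at most $(\frac12+\frac1{2V})\sum_e w_e$, where $w_e$ are the link weights. Its average age is also near optimal in the simulations of [3]. To our knowledge, however, no approximation ratio for its average age has been proved or ruled out.

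The closest work concerns regularity of service. Li, Li and Eryilmaz [8] observed that queue-based max-weight scheduling can serve low-rate links irregularly. Singh and Stolyar [9] proved that its service is smooth in the heavy-traffic limit of a fixed system. Guo et al. [10] related age to the variance of the delivery process, and showed how a deficit-based rule divides this variance among links. Steiger and Li [11] discuss bounds on the time since service, linear in a tuning parameter, for virtual queues that enforce throughput constraints. These results do not compare $\pi_Q$ with the optimal average age.

In this paper, we make that comparison for $V\ge1$. For unit weights and a common success probability, the worst-case ratio over networks with at most $N$ links is $\Theta(N\log N)$. The lower bound uses error-free channels, general activation sets and a fixed resolution of one tie. A single network works for every $V\ge1$, so tuning $V$ in this range does not help. The upper bound extends to arbitrary weights and channels, and a two-link example shows that, for large $V$, its dependence on them is needed. We also remove the term $\frac12\sum_e w_e$ from the peak age guarantee, and show that the remaining term has the right order on large networks.

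Our upper bound uses two known ideas: queues perform a subgradient method on a dual function [12], and an earlier iterate can serve as the comparison point in such a method [13]. Our main lower bound uses a set of auxiliary links that forces $\pi_Q$ to follow a prescribed schedule.

## II. System Model

We work in the model of [3]. A network has a set $E$ of $N$ links with weights $w_e>0$, and a collection $\mathcal A$ of feasible activation sets that covers $E$. We write $w(E)=\sum_e w_e$ and $w_{\min}=\min_e w_e$.

In each slot $t\ge0$ the scheduler activates one feasible set, and $U_e(t)$ indicates whether it contains $e$. The channel states $S_e(t)\in\{0,1\}$ are i.i.d. across slots with means $\gamma_e>0$, and are not seen before the decision. Link $e$ has a delivery when $D_e(t)=U_e(t)S_e(t)$ equals 1. Ages start at 1 and evolve as $A_e(t+1)=1+(1-D_e(t))A_e(t)$.

Let $\langle X\rangle=\limsup_{t}\frac1t\sum_{s<t}\mathbb E X(s)$. The average and peak age are

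$$\overline A^{\rm ave}=\Big\langle\sum_e w_eA_e\Big\rangle,\qquad \overline A^{\rm p}=\limsup_{t\to\infty}\sum_e w_e\frac{\mathbb E\sum_{s<t}D_e(s)A_e(s)}{\mathbb E\sum_{s<t}D_e(s)}.\tag{1}$$

In [3] the limit superior is taken link by link. The two conventions agree whenever the limits exist. The optimal average age is denoted by $\overline A^{\rm ave*}$.

### A. Stationary Policies

A stationary policy draws its set independently in each slot from a fixed distribution. Let $\mathcal F$ be the set of activation frequency vectors $\mathbf f$ obtained in this way.

> **Theorem 1** ([2], [3]). A stationary policy has peak and average age $\sum_e w_e/(\gamma_ef_e)$. The optimal peak age is
> $$P=\overline A^{\rm p*}=\min_{\mathbf f\in\mathcal F}\sum_e\frac{w_e}{\gamma_ef_e},\tag{2}$$
> and $P/2\le\overline A^{\rm ave*}\le P$.

The bound $P/2$ holds under our convention too. A link with $k$ deliveries in $t$ slots accumulates age at least $t^2/(2k+2)$. By Jensen's inequality, the mean weighted age over $t$ slots is at least $\frac12\min_{\mathcal F}\sum_e w_e/(\gamma_ef_e+1/t)$, which tends to $P/2$.

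### B. Virtual-Queue Based Policy

> **Policy $\pi_Q$** [3]. Set $Q_e(0)=1$. In slot $t$, activate a set $m\in\mathcal A$ that maximizes $\sum_{e\in m}w_e\gamma_eQ_e(t)$. Then set
> $$Q_e(t+1)=\max\{1,\;Q_e(t)+a_e(t)-D_e(t)\},\qquad a_e(t)=\sqrt{V/Q_e(t)}.$$

We assume $V\ge1$ throughout. Some lower limit is necessary. With unit weights, error-free channels and the sets $\{1,2\}$ and $\{3\}$, link 3 is served only when $Q_3\ge2$, and hence at rate at most $\sqrt V$.

For $q\ge1$ we have $q+\sqrt{V/q}-1\ge\min\{q,V\}$. This is clear for $q\le V$, and the left side increases on $[V,\infty)$. The truncation at 1 is therefore never active. Moreover, under any schedule:

- **(Q1)** $Q_e(t)\ge\sqrt V$ for $t\ge1$, and $Q_e(t)\ge\sqrt V+1$ if $D_e(t-1)=0$.
- **(Q2)** For each $\epsilon>0$, we have $a_e(t)^2\le1+\epsilon$ after a deterministic time. Indeed, a queue below $V/(1+\epsilon)$ grows by at least $\sqrt{1+\epsilon}-1$ per slot. Let $t_0$ be this time for $\epsilon=1$.
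- **(Q3)** $Q_e(t)/t\to0$ uniformly over sample paths, because $\sqrt{V/q}\to0$ as $q\to\infty$.

In our error-free examples the only tie occurs in slot 0, and we assume it goes to the first listed set. All other results hold for any tie-breaking rule. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute, and in particular independent of $V$.

## III. Lower Bound on Average Age

In this section $w_e=\gamma_e=1$ for all links. We write $Q_B(t)=\sum_{e\in B}Q_e(t)$, and $n_e(t)$ for the number of services of $e$ before slot $t$.

We first relate queues to service counts. Intuitively, two queues differ by the difference in service received, less a moving average of that difference.

> **Lemma 1.** Fix a schedule and links $e,e'$, and let $\sigma(t)=n_{e'}(t)-n_e(t)$. For $t\ge1$ we have $Q_e(t)-Q_{e'}(t)=\sigma(t)-z(t)$, where $z(1)=0$ and
> $$z(t+1)=(1-\mu_t)z(t)+\mu_t\sigma(t),\qquad \mu_t=\frac{\sqrt V}{\sqrt{qq'}\,(\sqrt q+\sqrt{q'})},\tag{3}$$
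> with $q=Q_e(t)$ and $q'=Q_{e'}(t)$. Moreover:
>
> (a) $\mu_t\le1/2$, and $\mu_t\le0.3$ if one of the two links is idle in slot $t-1$.
>
> (b) If each link is served at most once in slots $s,\dots,t-1$, then $\mu_t\le3\mu_s$. If in addition one of them is not served, then $\mu_t\le2\mu_s$.

*Proof.* The recursion follows from $a_e(t)-a_{e'}(t)=-\mu_t(q-q')$ and equal initial queues. Put $v=\sqrt V$. By (Q1), $\mu_t\le1/(2\sqrt v)$. In the idle case,
$$\mu_t\le\frac1{\sqrt{v+1}+(v+1)/\sqrt v}\le\frac1{\sqrt2+2}<0.3.$$
For (b), a queue served at most once falls by at most 1 and stays at least 1, so it at most halves. An unserved queue grows. ∎

Unrolling (3) gives

$$z(t)=\sum_{s=1}^{t-1}\omega_s\sigma(s),\qquad \omega_s=\mu_s\prod_{s<i<t}(1-\mu_i),\qquad\sum_s\omega_s\le1.\tag{4}$$

Given a schedule $B_0,B_1,\dots$ and the queues it generates, define its *tension* as
$$\sup_{s\ge0,\ t\ge1}\big(Q_{B_s}(t)-Q_{B_t}(t)\big).$$
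This is the most that a max-weight rule could gain by departing from the schedule. The next lemma shows that $O(M)$ extra links can overcome a tension of $M-1$.

> **Lemma 2.** Let $T_0,T$ be positive multiples of 8, and let $M\ge20\ln(T_0+T)$ be an integer. Let $B_0,B_1,\dots$ be sets of equal size with $B_{t+T}=B_t$ for $t>T_0$. There are $O(M)$ new *clock links*, and sets $J_0,J_1,\dots$ of them with the same periodicity, such that:
>
> (a) Each clock link lies in between $\ell/8-2$ and $\ell/8+2$ of any $\ell$ consecutive sets among $J_1,J_2,\dots$.
>
> (b) Let $\mathcal A$ consist of the sets $m_t=B_t\cup J_t$ and their subsets, with $m_0$ listed first. For every $V\ge1$ at which $(B_t)$ has tension at most $M-1$, policy $\pi_Q$ activates $m_t$ in slot $t$, for all $t$.

*Proof.* See Appendix A. ∎

It remains to find a schedule that has low tension and yet starves many links. A starved link builds a large queue. We offset it with counterweight links, and use orthogonality to stop the remaining terms from adding up.

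> **Theorem 2.** There is a constant $c>0$ such that, for every large $N$, some network with at most $N$ links, unit weights and error-free channels satisfies
> $$\overline A^{\rm ave}(\pi_Q)\ge c\,N\log N\cdot\overline A^{\rm ave*}\quad\text{for all }V\ge1,$$
> when the tie in slot 0 goes to the first listed set.

*Proof.* Let $h\ge128$ and $n\ge h^{10}$ be powers of two, and put $g=n/h^2$. For $j=0,\dots,h-1$, create two *target* pools $X_j^\pm$ of $g$ links each, and two *counterweight* pools $Y_j^\pm$ of $4hg$ links each. These are at most $10n$ links. Each pool is served in cyclic order.

A *round* with sign vector $\mathbf v\in\{\pm1\}^h$ has $h$ slots, numbered $i=0,\dots,h-1$. In its slot $i$, put
$$\xi_j=v_j\mathbb 1_{\{j=i\}},\qquad u_j=(h-1)\xi_j-v_j.$$
Serve one link of $X_i^{v_i}$, and $h\pm u_j$ links of $Y_j^\pm$ for every $j$. Each slot thus serves one target and $2h^2$ counterweights. Over a round, $\xi_j$ sums to $v_j$ and $u_j$ sums to $-v_j$.

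Let $H_0,\dots,H_{h-1}$ be the columns of the Sylvester–Hadamard matrix. Its $(j,k)$ entry is $-1$ raised to the number of binary ones shared by $j$ and $k$. A *pass* has $h$ stages, and stage $k$ consists of $ng$ rounds with sign vector $H_k$. A *cycle* is four passes, with their sign vectors multiplied by $+,-,-,+$ respectively. It lasts $T=4n^2$ slots.

The schedule starts in slot 1 with a warm-up of $T_0=h^3T$ slots, whose rounds alternate between $H_0$ and $-H_0$. The cycle then repeats forever. Let $B_t$ be the set served in slot $t\ge1$, and put $B_0=B_1$. In a cycle, each target pool receives $2hng$ services and each counterweight pool $4h^3ng$. These are multiples of the pool sizes, so $B_{t+T}=B_t$ for $t>T_0$.

Let $\mathbf x(t)$ be the sum of the sign vectors of the rounds completed before slot $t$. Define
$$\theta_e(t)=\pm\frac{x_j(t)}{2g}\ \text{ for } e\in X_j^\pm,\qquad\theta_e(t)=\mp\frac{x_j(t)}{4hg}\ \text{ for } e\in Y_j^\pm.$$
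Counting services gives

$$n_e(t)=f_et+\theta_e(t)+O(1),\tag{5}$$

where $f_e=1/(2hg)$ for targets and $f_e=1/(4g)$ for counterweights. The rest of the proof has three parts.

**Part A:** *For all $s$ and $t$, $\big|\sum_{e\in B_s}\theta_e(t)\big|\le n$.*

With $\boldsymbol\xi,\mathbf u,\mathbf v$ taken from the slot that defines $B_s$,
$$\sum_{e\in B_s}\theta_e(t)=\sum_j\frac{x_j(t)}{2g}\Big(\xi_j-\frac{u_j}h\Big)=\frac{\mathbf x(t)\cdot(\boldsymbol\xi+\mathbf v)}{2gh}.$$
At all times $\mathbf x(t)=\sum_kr_kH_k$ with $|r_k|\le ng$. Hence $|x_j(t)|\le hng$, which bounds $|\mathbf x(t)\cdot\boldsymbol\xi|$. Since $\mathbf v=\pm H_k$ for some $k$, orthogonality gives $|\mathbf x(t)\cdot\mathbf v|\le hng$. The claim follows.

**Part B:** *If $e,e'$ are both targets or both counterweights, then for all $t\ge1$ and $V\ge1$,*
$$Q_e(t)-Q_{e'}(t)=\theta_{e'}(t)-\theta_e(t)+O(g).$$

This is proved in Appendix B. Match the links of $B_s$ to those of $B_t$ by kind. Parts A and B bound the tension by $2n+(2h^2+1)O(g)=O(n)$. Since $T_0+T\le n^3$, Lemma 2 applies with some $M=O(n)$. We obtain one network with $O(n)$ links on which $\pi_Q$ follows our schedule for every $V\ge1$.

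**Part C:** *On this network, $\overline A^{\rm ave}(\pi_Q)\ge\frac14gn^2\log_2h$ and $\overline A^{\rm ave*}=O(gn)$.*

Fix $0\le i<\log_2h$. There are $h/2^{i+1}$ indices $j$ that are odd multiples of $2^i$. For such $j$, the sign $v_j$ is constant on each aligned group of $2^i$ stages. These groups tile the cycle, and each lasts $2^in^2/h$ slots. During a group, one of the pools $X_j^\pm$ is never served, so its $g$ links have mean age at least $2^{i-1}n^2/h$. Each $i$ therefore contributes at least $gn^2/4$.

Now consider the stationary policy that picks one of the $T$ sets of the cycle uniformly. By Theorem 1 and Lemma 2(a), its average age is
$$(2hg)^2+8h^2g\cdot4g+O(n)=O(gn).$$

The ratio is thus $\Omega(n\log h)$. Take a power of two $n=\Theta(N)$ for which the network has at most $N$ links, and the largest admissible $h$. Then $\log h=\Omega(\log N)$. ∎

On this network $\pi_Q$ has average age $\Omega(N^{2.8})$, although its peak age is nearly optimal. Serving one link at a time in rotation gives average age at most $N(N+1)/2$.

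For any fixed $V$, the tie can be removed by slightly raising the weights of the links in $m_0$. The later decisions do not change, because the queues are bounded and each of those decisions has margin at least 1.

## IV. Upper Bound on Average Age

We now allow arbitrary weights and channels. Define
$$\Gamma=\max_{m\in\mathcal A}\sum_{e\in m}w_e\gamma_e,\qquad\nu=\min_ew_e\gamma_e,\qquad\kappa=\Gamma/\nu.$$
For unit weights and a common success probability, $\kappa$ is the size of the largest feasible set.

Let $\|\mathbf q\|^2=\sum_ew_eq_e^2$. For $\mathbf q\ge0$, define the convex functions
$$W(\mathbf q)=\max_{m\in\mathcal A}\sum_{e\in m}w_e\gamma_eq_e,\qquad\Phi(\mathbf q)=W(\mathbf q)-2\sum_ew_e\sqrt{Vq_e}+VP.$$
Put $\Phi_t=\Phi(\mathbf Q(t))$ and $\alpha_e=\gamma_ef_e^*$, where $\mathbf f^*$ solves (2). We write $\mathbb E_t$ for expectation given the history up to and including the decision in slot $t$.

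> **Lemma 3.** Under $\pi_Q$ with $V\ge1$:
>
> (a) $\Phi_t\ge V\sum_ew_e\alpha_e\big(1/a_e(t)-1/\alpha_e\big)^2$, and $a_e(t)^2\ge\nu/(2P+2\Phi_t)$ for every $e$.
>
> (b) For $t\ge t_0$ and every $\mathbf y\ge0$,
> $$\mathbb E_t\|\mathbf Q(t+1)-\mathbf y\|^2\le\|\mathbf Q(t)-\mathbf y\|^2+5\Gamma+2\Phi(\mathbf y)-\Phi_t.$$
>
> (c) $\langle\Phi\rangle\le5\Gamma$ and $\langle\Phi^2\rangle\le20P\Gamma$.

*Proof.* See Appendix C. ∎

To see why this controls age, take $\mathbf y$ to be the queue vector at the start of a window of $L$ slots. By (b), the mean squared displacement over the window grows at most linearly in $L$. A link with no delivery in the window contributes a term quadratic in $L$. So the total weight of such links decays like $1/L$, and summing over $L$ produces a logarithm.

> **Theorem 3.** For every network and every $V\ge1$,
> $$\overline A^{\rm ave}(\pi_Q)\le880\,\kappa\Big(2+\ln\frac{w(E)}{w_{\min}}\Big)\overline A^{\rm ave*}.$$

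*Proof.* See Appendix D. ∎

For unit weights and a common success probability the factor is at most $880N(2+\ln N)$, which matches Theorem 2 up to a constant.

The parameter $\kappa$ is also large when the products $w_e\gamma_e$ are unequal. The next result shows that this alone can cause a loss of order $\kappa$.

> **Theorem 4.** Consider two links, of which one can be active at a time. Let $w_1=1$, $\gamma_1=\gamma$, $w_2=\gamma^2$ and $\gamma_2=1$, so that $\kappa=1/\gamma$. There is a constant $c>0$ such that, for all sufficiently small $\gamma$,
> $$\liminf_{V\to\infty}\overline A^{\rm ave}(\pi_Q)\ge c\,\kappa\,\overline A^{\rm ave*}.$$

*Proof.* See Appendix E. ∎

Here link 2 must wait until link 1 has made up for all of its channel failures. This is the transfer of variance between links described in [10].

## V. Peak Age

The same tools determine the order of the additive term in Theorem 2 of [3].

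> **Theorem 5.** For every network and every $V\ge1$,
> $$\overline A^{\rm p}(\pi_Q)\le\overline A^{\rm p*}+\frac1{2V}\sum_ew_e.$$
> Conversely, there are constants $c,C>0$ such that, for every $V\ge1$ and $N\ge CV$, some network with at most $N$ links, unit weights and error-free channels satisfies
> $$\overline A^{\rm p}(\pi_Q)\ge\overline A^{\rm p*}+cN/V,$$
> when the tie in slot 0 goes to the first listed set.

*Proof.* See Appendix F. ∎

The upper bound is a small refinement of the drift argument in [3]. The lower bound is a second application of Lemma 2.

## VI. Conclusion

We studied the worst-case age of the virtual-queue based policy for $V\ge1$. Its peak age gap has order $1/V$ per unit weight on large networks. Its average age ratio, for unit weights and a common success probability, has order $N\log N$. Both lower bounds use error-free channels, general activation sets and one prescribed tie. Their constants are very small, so they do not conflict with the 20-link simulations of [3]. We do not know whether the order $N\log N$ persists for conflict graphs, or for a fixed success probability below one.

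## Appendix

### A. Proof of Lemma 2

The clock has *phase groups*, whose queues identify $t$ modulo 8, and *registers*, whose queues identify the set due next among those of that phase.

*Construction.* Let $k=2^{28}M$ and $r=20M$. For $p=1,\dots,8$, the group $\mathcal G_p$ has $36k$ links, of which $pk$ are *marked*. There are $36k$ marked links in all. The register $\mathcal R_p$ has $r$ pairs of links, with $\mathcal R_9=\mathcal R_1$. A word in $\{\pm1\}^r$ selects one member of each pair.

Choose words $c_1,\dots,c_{T_0+T}$ with all pairwise Hamming distances in $[0.45r,0.55r]$. For random words, Hoeffding's inequality bounds the failure probability of one pair by $2e^{-r/200}\le2(T_0+T)^{-2}$, so such words exist. Put $c_{t+T}=c_t$ for $t>T_0$.

For $t\ge1$ with $t\equiv p\pmod 8$, the set $J_t$ consists of

- the group $\mathcal G_p$;
- the members $-c_t$ of $\mathcal R_p$ (a *read*);
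- the members $c_{t+1}$ of $\mathcal R_{p+1}$ (a *write*).

The set $J_0$ consists of all marked links, the members $c_1$ of $\mathcal R_1$, and both members of half the pairs of $\mathcal R_8$. All these sets have size $36k+2r$. A register link is served exactly once in each write and the following read, so (a) holds.

We show that if this schedule is followed before slot $t\ge1$, then

$$Q_{J_t}(t)\ge Q_{J_s}(t)+M\quad\text{whenever }m_s\ne m_t.\tag{6}$$

All the sets $m_s$ tie in slot 0, so (6) gives (b) by induction. Let $t\equiv p\pmod8$.

*Competitors of the same phase.* Apply Lemma 1 to a register pair. Here $\sigma=\pm1$ at the start of a read slot, and $\sigma=0$ at all other times. We claim that $|z|\le0.4$ always.

Just after the first read, $|z|\le0.3$ by Lemma 1(a). Between reads $|z|$ does not increase. Consider consecutive read slots $i$ and $i+8$, and put $\mu=\mu_{i+8}\le0.3$. By Lemma 1(b), each of $\mu_{i+1},\dots,\mu_{i+7}$ is at least $\mu/2$. If $|z(i+1)|\le0.4$, then
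$$|z(i+9)|\le0.4(1-\mu/2)^7(1-\mu)+\mu.$$
The right side is convex in $\mu$. It equals $0.4$ at $\mu=0$ and is below $0.39$ at $\mu=0.3$, which proves the claim.

Thus, in a pair being read, the scheduled link has the larger queue by at least $0.6$. In a pair being written, the queues differ by at most $0.4$. If $s\ge1$, $s\equiv t\pmod8$ and $m_s\ne m_t$, then $c_s\ne c_t$. The advantage of $J_t$ is therefore at least $0.6\cdot0.45r-0.4\cdot0.55r=M$.

*Other competitors.* Apply Lemma 1 to $e\in\mathcal G_p$ and $e'\in\mathcal G_{p'}$ with $p'\ne p$. From time 1 on, $\sigma$ takes only the values $\bar\sigma$ and $\bar\sigma-1$, where
$$\bar\sigma=\mathbb 1_{\{p'<p\}}+\mathbb 1_{\{e'\text{ marked}\}}-\mathbb 1_{\{e\text{ marked}\}}.$$
It equals $\bar\sigma$ at times congruent to $p$, and $\bar\sigma-1$ at times congruent to $p+1$. Put $y=\bar\sigma-z$. Then $Q_e(t)-Q_{e'}(t)=y(t)$, and
$$y(1)=\bar\sigma,\qquad y(i+1)=(1-\mu_i)y(i)+\mu_i(\bar\sigma-\sigma(i)).$$
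If $\bar\sigma\ge0$, then $y\ge0$ and $y(i+1)\ge y(i)/2$.

Suppose $\bar\sigma\ge1$, and let $\eta=2^{-12}$. Then $y(p+1)\ge\eta$. If $i\equiv p+1$ and $y(i)\ge\eta$, then $y(i+1)\ge\eta+\mu_i(1-\eta)$. By Lemma 1,
$$\prod_{j=1}^7(1-\mu_{i+j})\ge\max\{2^{-7},\,1-21\mu_i\}.$$
Hence $y(i+8)\ge\eta(1-21\mu_i)+2^{-7}\mu_i(1-\eta)\ge\eta$. It follows that $y\ge2^{-19}$ at all times.

Now match $\mathcal G_p$ to the phase links of the competitor.

- Against $\mathcal G_{p'}$, match marked links to marked links as far as possible. Every pair then has $\bar\sigma\ge0$. If $p'<p$, the $p'k$ pairs of marked links have $\bar\sigma=1$. If $p'>p$, so do the $(p'-p)k$ pairs in which only $e'$ is marked.
- Against $J_0$, cancel the common links. The unmarked links of $\mathcal G_p$ are then matched to marked links of other groups. This gives $(36-p)k$ pairs, all with $\bar\sigma\ge1$.

In each case the phase links favor $J_t$ by at least $2^{-19}k=512M$. By (a), the service counts of any two register links differ by at most 5, so by (4) their queues differ by at most 10. The $2r$ register links therefore cost $J_t$ at most $400M$. This proves (6). ∎

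### B. Proof of Part B of Theorem 2

We first show that the weights in (4) vary slowly after the warm-up. A target or counterweight is served at most $2+\ell/g$ times in any $\ell$ consecutive slots. Fix $s\ge T_0$, and let $k$ be the number of services of $e$ in the $T_0$ slots before $s$. Then $k\le5h^5n$.

Throughout this window the queue is at most $Q_e(s)+k$. Adding up its arrivals gives
$$Q_e(s)+k\ge T_0\sqrt{V/(Q_e(s)+k)}.$$
Hence $Q_e(s)+k\ge2q_0$, where $q_0=\frac12(\sqrt V\,T_0)^{2/3}$. Since $n^{1/3}\ge5h^3$, we have $q_0\ge h^2n^{4/3}\ge5h^5n\ge k$. So $Q_e(s)\ge q_0$ for all $s\ge T_0$.

Within any $T$ slots after the warm-up, a queue therefore gains at most $T\sqrt{V/q_0}\le3h^{-3}q_0$. It loses at most $2+T/g\le5h^2n\le h^{-3}q_0$. Also,
$$T\mu_s\le\frac{T\sqrt V}{2q_0^{3/2}}\le2h^{-3}.$$
Thus, on any block of at most $T$ consecutive indices $s>T_0$, the weights $\omega_s$ agree up to a factor $1+O(h^{-3})$, and their sum is at most $2h^{-3}$.

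By (5), $\sigma=\theta_{e'}-\theta_e+O(1)$. The $O(1)$ term contributes $O(1)$ to $z(t)$. So does the warm-up, during which $|x_j|\le1$.

After the warm-up, $\theta_{e'}-\theta_e$ is $T$-periodic and at most $hn$ in absolute value. Its mean is zero. Indeed, at corresponding slots of the four passes, $\mathbf x$ takes the values $\mathbf p$, $\mathbf p_*-\mathbf p$, $-\mathbf p$ and $\mathbf p-\mathbf p_*$, where $\mathbf p_*$ is the total of the first pass.

Split the indices $T_0<s<t$ into blocks of length $T$ and one remainder. A full block contributes at most its total weight times $O(h^{-3})\cdot hn$. The remainder contributes at most $2h^{-3}\cdot hn$. Since the weights sum to at most 1, we get $z(t)=O(n/h^2)=O(g)$. Lemma 1 completes the proof. ∎

### C. Proof of Lemma 3

Since $\mathbf f^*\in\mathcal F$, we have $W(\mathbf q)\ge\sum_ew_e\alpha_eq_e$. Also,

$$\sum_ew_e\alpha_e\le\Gamma\le w(E)\le P,\qquad w(E)^2\le P\Gamma,\tag{7}$$

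where the last bound is Cauchy–Schwarz with $P=\sum_ew_e/\alpha_e$.

*Proof of (a).* The lower bound on $W$ gives $\Phi(\mathbf q)\ge\sum_ew_e\alpha_e(\sqrt{q_e}-\sqrt V/\alpha_e)^2$, which is the first claim. Cauchy–Schwarz gives $\sum_ew_e\sqrt{Vq_e}\le\sqrt{VPW}$. So $\Phi\ge(\sqrt W-\sqrt{VP})^2$, and $W\le2VP+2\Phi$. The second claim follows from $\nu q_e\le W(\mathbf q)$ and $V\ge1$.

*Proof of (b).* In the weighted inner product, $(\gamma_eU_e(t)-a_e(t))_e$ is a subgradient of $\Phi$ at $\mathbf Q(t)$. Hence

$$\mathbb E_t\|\mathbf Q(t+1)-\mathbf y\|^2\le\|\mathbf Q(t)-\mathbf y\|^2+2\Phi(\mathbf y)-2\Phi_t+\mathbb E_t\|\mathbf a(t)-\mathbf D(t)\|^2.\tag{8}$$

The last term is at most $\sum_ew_ea_e(t)^2+\Gamma$. For $0<a\le\sqrt2$ and $0<\alpha\le1$,
$$a^2\le4\alpha+\alpha(1/a-1/\alpha)^2.$$
This is immediate if $\alpha\ge a/2$. Otherwise the right side is at least $4\alpha+1/(4\alpha)\ge2$. By (a) and (7), the last term of (8) is therefore at most $5\Gamma+\Phi_t$ for $t\ge t_0$.

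*Proof of (c).* First-order optimality in (2), in the direction of a set $m$, gives $\sum_{e\in m}w_e\gamma_e/\alpha_e^2\le P$. So $\Phi(\mathbf q^*)=0$ at $q_e^*=V/\alpha_e^2$. Telescoping (b) with $\mathbf y=\mathbf q^*$ gives $\langle\Phi\rangle\le5\Gamma$.

For $\lambda>0$, let $\delta_t$ be the distance from $\mathbf Q(t)$ to the set $\{\Phi\le\lambda\}$. For $t\ge t_0$, every step has squared length at most $2w(E)\le2P$. If $\Phi_t>\lambda$, apply (8) with $\mathbf y$ the nearest point of that set. Otherwise $\delta_t=0$ and $\delta_{t+1}^2\le2P\,\mathbb 1_{\{\Phi_{t+1}>\lambda\}}$. Together these give
$$\mathbb E\delta_{t+1}^2-\mathbb E\delta_t^2\le-2\mathbb E(\Phi_t-\lambda)^++2P\big(\mathbb P[\Phi_t>\lambda]+\mathbb P[\Phi_{t+1}>\lambda]\big).$$

Sum over $t\ge t_0$ up to a finite horizon, and integrate over $\lambda$. The initial term has a finite integral, since $\mathbf Q(t_0)$ is bounded and $\delta_{t_0}=0$ for large $\lambda$. Dividing by the horizon gives $\langle\Phi^2\rangle\le4P\langle\Phi\rangle\le20P\Gamma$. ∎

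### D. Proof of Theorem 3

Let $\tau_e(t)=\min\{k\ge1:D_e(t+k-1)=1\}$ be the wait for the next delivery. Fix $t\ge t_0$. For $0<u\le w(E)$, define the stopping time
$$\tau^u=\min\Big\{k\ge1:\sum_{e:\,\tau_e(t)>k}w_e<u\Big\}.$$
Then $\sum_ew_e\tau_e(t)=\int_0^{w(E)}\tau^u\,du$, and $\tau^u$ does not depend on $u$ for $u\le w_{\min}$.

Let $\tau=\min\{\tau^u,L\}$ for an integer $L\ge1$. Put
$$x=\mathbb E_t\tau,\qquad b_t=5\Gamma+2\Phi_t,\qquad\ell=\sqrt{2(P+b_t)/\nu}.$$
Summing Lemma 3(b) up to the bounded stopping time $\tau$, with $\mathbf y=\mathbf Q(t)$, gives

$$\mathbb E_t\|\mathbf Q(t+\tau)-\mathbf Q(t)\|^2+\mathbb E_t\sum_{s<\tau}\Phi_{t+s}\le b_tx.\tag{9}$$

By Lemma 3(a), the arrivals to each queue in these $\tau$ slots are at least
$$\Delta=\sum_{s<\tau}\sqrt{\nu/(2P+2\Phi_{t+s})}.$$
Give each pair of a sample path and an index $s<\tau$ the conditional probability of the path divided by $x$. Under this probability measure, (9) bounds the mean of $\Phi_{t+s}$ by $b_t$. The summand of $\Delta$ is convex and decreasing in $\Phi_{t+s}$, so Jensen's inequality gives $\mathbb E_t\Delta\ge x/\ell$.

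The links with $\tau_e(t)\ge\tau$ have total weight at least $u$. Each has at most one delivery in the window, so its queue rises by at least $\Delta-1$. By (9), $u\,\mathbb E_t[((\Delta-1)^+)^2]\le b_tx$. Therefore
$$x\le\ell+\ell\sqrt{b_tx/u}\le\ell+\frac x2+\frac{\ell^2b_t}{2u}.$$
Letting $L\to\infty$, we obtain $\mathbb E_t\tau^u\le2\ell+\ell^2b_t/u$.

Integrate over $u$, using the bound at $w_{\min}$ for smaller $u$. By (7) and $\nu\le\Gamma$, we have $2w(E)\le\ell b_t$. With $\Lambda=2+\ln(w(E)/w_{\min})$, this yields
$$\mathbb E_t\sum_ew_e\tau_e(t)\le\Lambda\ell^2b_t=\frac{2\Lambda}\nu\,(Pb_t+b_t^2).$$
By Lemma 3(c), $\langle b\rangle\le15\Gamma$ and $\langle b^2\rangle\le125\Gamma^2+80P\Gamma\le205P\Gamma$. Hence $\langle\sum_ew_e\tau_e\rangle\le440\Lambda\kappa P$.

Finally, consider the pairs $0\le s\le t$ with no delivery on $e$ in slots $s,\dots,t-1$. There are $A_e(t)$ of them for a given $t$, and $\tau_e(s)$ for a given $s$. So $\sum_{t<L}A_e(t)\le\sum_{s<L}\tau_e(s)$ for every $L$. The terms with $s<t_0$ have finite mean, since $\tau_e(s)\le t_0+\tau_e(t_0)$. Thus $\overline A^{\rm ave}(\pi_Q)\le440\Lambda\kappa P$, and Theorem 1 gives the result. ∎

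### E. Proof of Theorem 4

Solving (2) gives $P=(\gamma^{-1/2}+\gamma)^2\le4/\gamma$, with $\alpha_1<\gamma$ and $\alpha_2<\gamma^{3/2}$. Let
$$L=\lfloor2^{-12}\gamma^{-4}\rfloor,\qquad k_0=\Big\lceil\tfrac14\sqrt{L/\gamma}\Big\rceil.$$
Below, $o(1)$ refers to $V\to\infty$ with $\gamma\le1/2$ fixed.

By Lemma 3(a) and (c), $\langle(1/a_e-1/\alpha_e)^2\rangle=o(1)$. With (Q2) and (Q3), this gives $\langle D_2\rangle=\langle a_2\rangle\le\gamma^{3/2}+o(1)$. Call $t$ *good* if $a_1\le\gamma$ throughout $[t,t+2L)$, and let $\epsilon_t$ be the probability that it is not. Markov's inequality and a union bound give $\langle\epsilon\rangle=o(1)$.

Put $Z=Q_1-\gamma Q_2$, and consider times from $t_0$ on. When link 2 is served, $Z\le0$ and $a_1\ge a_2$, so $Z$ does not decrease. When link 1 is served, $Z\ge0$, and $Z$ falls by at most $1+\gamma\sqrt2<2$. Thus, if link 2 is served in slot $\tau$, then $Z(s)\ge Z(\tau)-2$ for all $s\ge\tau$.

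Let $p_t$ be the probability that link 2 is served in $[t,t+L)$, and on that event let $\tau$ be the first such slot. Suppose that in $[\tau,\tau+L)$ link 2 is served $k$ times and link 1 has $d$ deliveries. If $t$ is good, then

$$-2\le Z(\tau+L)-Z(\tau)\le\gamma L-d+\gamma k.\tag{10}$$

Given the history up to $\tau$, the next $L-k_0$ attempts of link 1 are independent trials with success probability $\gamma$. As $\gamma\to0$, the variance of their sum diverges, and $\gamma L+\gamma k_0+2$ lies asymptotically half a standard deviation above its mean. By the central limit theorem, for small $\gamma$ the sum exceeds this value with probability at least $1/4$.

If this happens and $t$ is good, then $k>k_0$. Otherwise all those attempts would fall inside $[\tau,\tau+L)$, contradicting (10). So the expected number of services of link 2 in $[t,t+2L)$ is at least $k_0(p_t/4-\epsilon_t)$. Averaging over $t$,
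$$\langle p\rangle\le\frac{8L\gamma^{3/2}}{k_0}+o(1)\le32\gamma^2\sqrt L+o(1)\le\frac12+o(1).$$
If link 2 is not served in $[t,t+L)$, then $A_2(t+L)>L$. Hence
$$\liminf_{V\to\infty}\overline A^{\rm ave}(\pi_Q)\ge\gamma^2L/2=\Omega(\gamma^{-2}),$$
whereas $\overline A^{\rm ave*}\le4/\gamma$. ∎

### F. Proof of Theorem 5

*Upper bound.* Fix $\epsilon>0$. By (Q2) and $\Phi_t\ge0$, for all large $t$,
$$\begin{aligned}\mathbb E_t\|\mathbf Q(t+1)\|^2-\|\mathbf Q(t)\|^2&\le2V\sum_e\frac{w_e}{a_e(t)}-2W(\mathbf Q(t))+(1+\epsilon)w(E)\\&\le2VP-2V\sum_e\frac{w_e}{a_e(t)}+(1+\epsilon)w(E).\end{aligned}$$
Let $\bar a_e(t)=\frac1t\sum_{s<t}\mathbb Ea_e(s)$. Telescoping, applying Jensen's inequality and letting $\epsilon\to0$ gives
$$\limsup_{t\to\infty}\sum_e\frac{w_e}{\bar a_e(t)}\le P+\frac{w(E)}{2V}.$$
In particular, each $\bar a_e(t)$ stays bounded away from zero. In (1), the numerator for link $e$ equals $t+1-\mathbb EA_e(t)\le t$. By (Q3), the denominator is $t\bar a_e(t)-o(t)$. The bound follows.

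*Lower bound.* Take two disjoint groups $I$ and $I'$ of $k$ links each. Let $M=\lceil C_0Vk\rceil$ for a large absolute constant $C_0$, and put $T_0=8M^2$ and $T=8$. Let $B_t=I'$ if $t\le T_0$ is even, or if $t>T_0$ is a multiple of 4. Otherwise let $B_t=I$.

Every link is served in any four consecutive slots, and a queue of length at least $16V$ receives at most $1/4$ per slot. So all queues stay at most $16V+\sqrt V+1\le18V$. The tension is thus at most $18Vk$, and Lemma 2 applies. It adds $N_c=O(M)$ clock links.

Under $\pi_Q$, the schedule is eventually periodic. The links of $I$, of $I'$ and of the clock have frequencies $3/4$, $1/4$ and $1/8$. Hence
$$\overline A^{\rm p}(\pi_Q)=8N_c+16k/3.$$
The stationary policy that is uniform on $m_1,\dots,m_{T_0}$ has peak age at most
$$\frac{N_c}{1/8-2/T_0}+4k=8N_c+4k+O(1/M).$$
For large $C_0$ the gap is at least $k$. The network has at most $CVk$ links for an absolute constant $C$. Choosing $k=\lfloor N/(CV)\rfloor\ge N/(2CV)$ completes the proof. ∎
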